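# What does it cost to go beyond preferential reasoning?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper derives the computational cost of conditional entailment from postulates alone. An *answer* is any way of extending finite conditional knowledge bases without hard constraints to preferential relations in which satisfiable formulas stay consistent. A *postulate* is any finite rule, Horn or not. Cost is the number of satisfiability tests made by a polynomial-time algorithm.

Assuming $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, we show that the postulates valid for rational relations have exactly three prices. Those that follow from preferential logic cost one test. The remaining consequences of Weak Rational Monotonicity cost two. All the others cost $\log_2 n\pm O(1)$ tests on bases of $n$ assertions, and rational closure attains this bound. So no answer satisfying even Negation Rationality saves more than a constant number of tests over rational closure.

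Two further results need no complexity assumption. Rational closure reduces, by a randomized many-one reduction, to every answer that satisfies Negation Rationality and treats logically equivalent formulas alike. Over first-order sentences, a postulate is obeyed by some recursively enumerable answer iff it follows from preferential logic.

## 1 Introduction

### 1.1 Background

Lehmann and Magidor [16] asked which conditional assertions should follow from a conditional knowledge base. They showed that preferential entailment is coNP-complete, and found it too weak. Their first thesis is that every reasonable answer must be a rational relation. They constructed one such answer, rational closure, and decided it with $O(n^2)$ satisfiability tests on a base of $n$ assertions. They did not expect it to be the only reasonable one.

Many answers have been proposed since, and their complexity has been determined one at a time. Rational closure is complete for $\Theta_2^p$, the class of problems solvable in polynomial time with logarithmically many satisfiability tests [7]. Lexicographic entailment [15] is complete for $\mathrm P^{\mathrm{NP}}$ [5, 7]. Such results do not say whether the cost belongs to the construction or to the thesis. Some undiscovered rational answer might be as cheap as preferential entailment. One might also hope to save something by asking only for Disjunctive Rationality, the setting of [4], or for a still weaker principle.

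The difficulty is that the thesis leaves great freedom. The only assertions common to all rational extensions of a base are its preferential consequences [16, Section 4.2]. An answer may declare any inconvenient case exceptional, and it may treat similar bases in unrelated ways. A lower bound cannot rely on knowing what it concludes.

We nevertheless determine the cost of every postulate valid for rational relations. The middle column below assumes $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, which holds unless the polynomial hierarchy collapses [20]. The last column is unconditional.

| The postulate follows from | Tests needed by the cheapest answer | Over first-order sentences |
|---|---|---|
| preferential logic | $1$ | some answer is r.e. |
| Weak Rational Monotonicity, but not preferential logic alone | $2$ | none is r.e., but one is a Boolean combination of r.e. sets |
| neither | $\log_2 n\pm O(1)$ | none is a Boolean combination of r.e. sets |

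All three rationality principles of [16] belong to the last row. The lower bounds also hold for postulates that are not valid for rational relations, such as those studied in [3].

### 1.2 Plan of this paper

Section 2 defines postulates and answers and gives the upper bounds. Section 3 contains the logical part of the argument. It shows that a postulate of the last row forces a relation to accept almost all members of a fixed list of assertions, although the base entails none of them. Section 4 turns this into lower bounds and proves the classification. Section 5 treats reductions and first-order languages, and compares the results with earlier work.

## 2 Postulates and answers

### 2.1 Introduction

This section recalls what we need from [14, 16] and sorts postulates into three kinds. Until Section 5.3 the language is propositional, with infinitely many variables.

### 2.2 Preferential relations

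A set of assertions $\alpha\mid\!\sim\beta$ is a *preferential relation* if it is closed under the rules of the system **P**. Equivalently [14], it is defined by a *preferential model*. This is a strictly partially ordered set of states, each labeled by a world, in which every state satisfying a formula lies above or at a minimal state satisfying it. The assertion $\alpha\mid\!\sim\beta$ holds if all minimal $\alpha$-states satisfy $\beta$. The least preferential relation containing $K$ is $K^p$.

A formula $\alpha$ is *consistent* for a relation if $\alpha\mid\!\sim\mathbf{false}$ fails, that is, if some state satisfies $\alpha$. It is *normal* if $\mathbf{true}\mid\!\sim\neg\alpha$ fails, that is, if some minimal state of the model satisfies it.

We write $\alpha<\beta$ for the assertion $\alpha\vee\beta\mid\!\sim\neg\beta$. It holds iff every $\beta$-state has an $\alpha$-state strictly below it. The following consequences will be used freely.

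- $\alpha<\beta$ is preserved when $\alpha$ is weakened or $\beta$ is strengthened.
- $\alpha<\beta\vee\gamma$ holds iff both $\alpha<\beta$ and $\alpha<\gamma$ hold.
- $\alpha\mid\!\sim\beta$ holds iff $\alpha\wedge\beta<\alpha\wedge\neg\beta$ holds.
- If $\alpha<\beta$ and $\beta<\alpha$, then both formulas are inconsistent.

### 2.3 Three kinds of postulates

**Definition 1.** A *postulate* is a condition "if $\mathcal A_1,\dots,\mathcal A_r$ all hold, then one of $\mathcal B_1,\dots,\mathcal B_s$ holds", where the $\mathcal A_i$ and $\mathcal B_j$ are assertions. A relation satisfies the postulate if it satisfies all its substitution instances.

The principles of [16, Section 3] are the following, each implying the one before it.

- **Negation Rationality:** if $\alpha\mid\!\sim\beta$, then $\alpha\wedge\gamma\mid\!\sim\beta$ or $\alpha\wedge\neg\gamma\mid\!\sim\beta$.
- **Disjunctive Rationality:** if $\alpha\vee\beta\mid\!\sim\gamma$, then $\alpha\mid\!\sim\gamma$ or $\beta\mid\!\sim\gamma$.
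- **Rational Monotonicity:** if $\alpha\mid\!\sim\gamma$, then $\alpha\wedge\beta\mid\!\sim\gamma$ or $\alpha\mid\!\sim\neg\beta$.

A preferential relation satisfying the last one is *rational*. The special case $\alpha=\mathbf{true}$ of the last one is **Weak Rational Monotonicity** [8].

**Definition 2.** Consider the preferential relations for which $\mathbf{true}$ is consistent. A postulate is of the *first kind* if it holds in all of them. It is of the *second kind* if it is not of the first kind, but holds in all those that satisfy Weak Rational Monotonicity. Otherwise it is of the *third kind*.

A model with a least state satisfies Weak Rational Monotonicity. So a postulate that fails in such a model is of the third kind.

**Example 1.** The model of [16, Section 3.2] consists of two unrelated chains $s_0\prec s_1$ and $s_2\prec s_3$, with $q$ true exactly at $s_0,s_2$ and $p$ exactly at $s_0,s_3$. It violates Weak Rational Monotonicity, which is therefore of the second kind. Now make $r$ true at these four states, and add a least state where $r$ is false. Then $r\mid\!\sim q$ holds, while $r\wedge p\mid\!\sim q$ and $r\wedge\neg p\mid\!\sim q$ fail. So all three principles above fail in a model with a least state.

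### 2.4 Three answers

A finite base $K$ is *soft* if every satisfiable formula is consistent for $K^p$, so that $K$ conceals no hard constraint. For this it suffices that every world label a state in some preferential model of $K$.

**Definition 3.** An *answer* $C$ assigns to every soft base $K$ a preferential relation $C(K)\supseteq K$ for which every satisfiable formula is consistent. It *obeys* a postulate if every $C(K)$ satisfies it.

No connection between $C(K)$ and $C(K')$ is required. The consistency requirement excludes the reading of assertions as material implications, which is rational and in coNP but makes every exception impossible.

An algorithm *decides* $C$ if it determines whether $\mathcal A\in C(K)$ whenever $K$ is soft. Unless stated otherwise, algorithms are deterministic, run in polynomial time, and may call an oracle for satisfiability. These calls are the *tests*. They are *parallel* if all are prepared before any reply is received.

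Let $\tilde K$ be the conjunction of the material counterparts of the assertions of $K$. Define $K^w$ as follows. If $\tilde K\wedge\alpha$ is satisfiable, then $\alpha\mid\!\sim\beta$ is in $K^w$ iff $\tilde K\wedge\alpha\models\beta$. Otherwise it is in $K^w$ iff it is in $K^p$.

**Lemma 1.**

1. $K\mapsto K^p$ is an answer. It is in coNP and is decided with one test.
2. $K\mapsto K^w$ is an answer obeying Weak Rational Monotonicity. It is decided with two tests.
3. Rational closure is an answer obeying Rational Monotonicity. On bases of at most $n$ assertions it is decided with $\lceil\log_2(n+2)\rceil+1$ tests, or with $2n+2$ parallel tests.

**Proof.** Item 1 is from [16, Section 2.7].

For item 2, place the worlds satisfying $\tilde K$, pairwise incomparable, below all states of a model defining $K^p$. There are such worlds because $K$ is soft [16, Section 5.8]. The resulting model defines $K^w$, satisfies $K$, and has a state for every satisfiable formula. If $\beta$ is normal, all minimal $\beta$-states are minimal in the whole model. This gives Weak Rational Monotonicity. One test selects the case of the definition, and a second decides it.

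For item 3, the first sentence is from [16, Sections 5.5 and 5.6]. Recall the construction. Let $K_0=K$, and let $K_{j+1}$ consist of the assertions of $K_j$ whose antecedents contradict $\tilde K_j$. The rank of $\alpha$ is the least $j$ for which $\alpha\wedge\tilde K_j$ is satisfiable. It is at most $n$, or infinite. The closure contains $\alpha\mid\!\sim\beta$ iff the rank of $\alpha$ is infinite or smaller than that of $\alpha\wedge\neg\beta$.

The statement "$\alpha$ has rank at most $j$" is in NP. A certificate consists of:

- sets $K=D_0\supseteq\dots\supseteq D_j$;
- for each assertion of $D_i\setminus D_{i+1}$, a world satisfying its antecedent and $\tilde D_i$;
- a world satisfying $\alpha\wedge\tilde D_j$.

If the statement is true, $D_i=K_i$ gives a certificate. Conversely, any certificate has $K_i\subseteq D_i$ by induction, so the statement is true.

Binary search among $n+2$ values finds the rank of $\alpha$, and one more test settles the assertion. Alternatively, ask all $2n+2$ questions about the two ranks at once. ∎

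Membership of rational closure in $\Theta_2^p$ is due to Eiter and Lukasiewicz [7]. We have given the argument in order to have the exact count.

## 3 Patterns

### 3.1 Introduction

A postulate forbids certain finite configurations. A base can impose the positive part of such a configuration, and an answer must then add some assertion to escape it. We cannot know which assertion it will add. This section shows how to guess one with high probability.

### 3.2 The pattern of a counterexample

Let $W$ be a finite nonempty set. A *comparison* on $W$ is a pair $(A,b)$ with $A\subseteq W$ and $b\in W\setminus A$. A linear order on $W$ *respects* it if some element of $A$ precedes $b$.

**Definition 4.** A *pattern* on $W$ is a set $Q$ of comparisons, none of the form $(\emptyset,b)$, with the following property. For every comparison $(A,b)\notin Q$, some linear order respecting all of $Q$ puts $b$ before every element of $A$. The comparisons outside $Q$ are called *open*.

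A *family* $(\theta_w)_{w\in W}$ consists of pairwise incompatible formulas. It is a *partition* if their disjunction is valid. Write $\theta_A=\bigvee_{w\in A}\theta_w$. A relation *satisfies* $(A,b)$ on the family if it contains $\theta_A<\theta_b$. It *displays* $Q$ on the family if the comparisons it satisfies there are exactly those of $Q$.

The next lemma is a form of the known decomposition of preferential choice into linear orders; compare [1] and [16, Section 2.7].

**Lemma 2.** On a family of consistent formulas, a preferential relation displays a pattern.

**Proof.** Let $Q$ be the set of comparisons satisfied. By consistency, no $(\emptyset,b)$ is in $Q$.

Fix a model and list $W$ as follows. If $S$ is the set of indices not yet listed, choose a minimal $\theta_S$-state and list the index $w$ for which it satisfies $\theta_w$. Any such list respects $Q$. Indeed, if $(A,w)\in Q$, the chosen state has a $\theta_A$-state below it. That state does not satisfy $\theta_S$, so an element of $A$ has already been listed.

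If $(A,b)\notin Q$, some $\theta_b$-state $s$ has no $\theta_A$-state below it. As long as $b\in S$, choose the minimal state below or equal to $s$. Then no element of $A$ is listed before $b$. ∎

**Lemma 3.** Suppose a postulate $\Pi$ fails in a nonempty preferential model. Then the model displays a pattern $Q^*$, on a family whose disjunction holds in all its states, such that $\Pi$ fails in every preferential relation that displays $Q^*$ on a partition.

**Proof.** Let the failing instance substitute $\psi_1,\dots,\psi_h$ for the variables $p_1,\dots,p_h$ of $\Pi$. For a truth assignment $w$ to these variables, let $\chi_w$ be the corresponding conjunction of the $\psi_i$ and their negations. Let $W^*$ be the set of those $w$ for which $\chi_w$ is consistent, and let $Q^*$ be the pattern displayed on $(\chi_w)_{w\in W^*}$.

For a formula $\alpha$ in $p_1,\dots,p_h$, put $[\alpha]=\{w\in W^*:w\models\alpha\}$. The instance of $\alpha\mid\!\sim\beta$ holds in the model iff
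$$([\alpha\wedge\beta],b)\in Q^*\quad\text{for all }b\in[\alpha\wedge\neg\beta].$$

Let another relation display $Q^*$ on a partition $(\theta_w)$, and substitute $\theta_{[p_i]}$ for $p_i$. Each $\alpha$ becomes equivalent to $\theta_{[\alpha]}$. So the instance of each assertion holds under the same condition as before, and $\Pi$ fails. ∎

### 3.3 Patterns among exceptional cases

Lemma 3 concerns partitions of all the worlds. A postulate of the third kind also constrains small sets of exceptional worlds, provided there are enough normal ones.

**Lemma 4.** Let $\Pi$ be of the third kind. There are an integer $a\ge1$ and a pattern $Q$ with the following property. Suppose a preferential relation satisfies $\Pi$, the formulas $\mu,\zeta_1,\dots,\zeta_a$ are pairwise incompatible, each $\zeta_j$ is normal, and each $\zeta_j<\mu$ holds. Then the relation displays $Q$ on no family of formulas that imply $\mu$.

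If $\Pi$ fails in a model with a least state, one may take $a=1$.

**Proof.** Apply Lemma 3 to a counterexample that satisfies Weak Rational Monotonicity. Let $B$ be the set of $w\in W^*$ for which $\chi_w$ is normal. It is nonempty, and is a singleton if the model has a least state. Write $B=\{1,\dots,a\}$ and $W=W^*\setminus B$. If $W$ is nonempty, let $Q$ be the pattern displayed on $(\chi_w)_{w\in W}$.

The pattern $Q^*$ is described by three cases.

- If $b\in B$, then $(A,b)\notin Q^*$, since a minimal state satisfies $\chi_b$.
- If $b\in W$ and $A$ contains some $j\in B$, then $(A,b)\in Q^*$. Indeed $\mathbf{true}\mid\!\sim\neg\chi_b$ holds and $\chi_j\vee\chi_b$ is normal, so Weak Rational Monotonicity gives $\chi_j<\chi_b$.
- If $b\in W$ and $A\subseteq W$, then $(A,b)\in Q^*$ iff $(A,b)\in Q$.

Suppose a relation as in the statement displayed $Q$ on formulas $(\theta_w)_{w\in W}$ implying $\mu$. Put $\theta_j=\zeta_j$ for $2\le j\le a$, and let $\theta_1$ be the negation of the disjunction of all the other $\theta$'s. Then $\zeta_1$ implies $\theta_1$. So for every $j\in B$ the formula $\theta_j$ is normal and $\theta_j<\mu$ holds. By the three cases, the relation displays $Q^*$ on this partition. This contradicts Lemma 3.

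If $W$ is empty, the same partition shows that the hypotheses are never met, and any pattern $Q$ will do. ∎

### 3.4 Amplification

**Lemma 5.** Let $Q$ be a pattern and $\eta>0$. There are a finite set $V$, a set $H$ of comparisons on $V$, and a finite nonempty list $(A_e,b_e)_{e\in E}$ of comparisons on $V$ such that:

1. For each $e$, some linear order $\prec_e$ respecting $H$ puts $b_e$ before every element of $A_e$.
2. Suppose a preferential relation satisfies $H$ on a family $(\theta_v)_{v\in V}$, and displays $Q$ on no family of disjunctions of the $\theta_v$. Then it satisfies $(A_e,b_e)$ for at least $(1-\eta)|E|$ indices $e$.

The set $E$ may be taken arbitrarily large.

**Proof.** Let $Q$ be a pattern on $W$, and $O$ its nonempty set of open comparisons. Choose $T\ge1$ with $(1-1/|O|)^T\le\eta$, and let $V=W^T$. For a word $u$ of length less than $T$ and $X\subseteq W$, let $uX$ denote the set of words of $V$ that begin with $u$ followed by a letter of $X$. We place a copy of $Q$ at every node of the tree of words:
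$$H=\{(uX,v): |u|<T,\ (X,w)\in Q,\ v\in u\{w\}\}.$$
Let $E=O^T$. For $e=((X_1,w_1),\dots,(X_T,w_T))$ put
$$b_e=w_1\cdots w_T,\qquad A_e=\bigcup_{j=1}^T w_1\cdots w_{j-1}X_j .$$

For item 1, order $V$ lexicographically. In coordinate $j$ use an order that respects $Q$ and puts $w_j$ before all of $X_j$.

For item 2, fix $u$. The relation satisfies $Q$ on the family $(\theta_{u\{w\}})_{w\in W}$, but does not display it. So it also satisfies some open comparison $o(u)$ there. If $(X_j,w_j)=o(w_1\cdots w_{j-1})$ for some $j$, then weakening the left side and strengthening the right side gives $\theta_{A_e}<\theta_{b_e}$. The number of $e$ for which there is no such $j$ is $(|O|-1)^T\le\eta|E|$.

To enlarge $E$, repeat every entry of the list the same number of times. ∎

**Example 2.** For relations satisfying Disjunctive Rationality there is a simpler choice. Take $|E|\ge1/\eta$, and put
$$V=E\cup\{*\},\qquad H=\{(E,*)\},\qquad A_e=E\setminus\{e\},\qquad b_e=*.$$
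An order beginning with $e,*$ gives item 1. If $\theta_E<\theta_*$, then Disjunctive Rationality gives $\theta_f<\theta_*$ for some $f\in E$. So $(A_e,b_e)$ is satisfied for every $e\ne f$.

## 4 The three prices

### 4.1 Introduction

This section proves the lower bounds. The bases we construct contain arbitrary formulas, called *guards*. Making guards unsatisfiable will force any answer to change its conclusions more often than a cheap algorithm can.

Guards are always renamed so that they share no variables with each other or with the rest of the construction. We also use variables ranging over finite sets. Such a variable is a block of propositional variables, read through a fixed map onto the set.

### 4.2 Two tools from complexity theory

An algorithm making $q$ tests can be simulated with $2^q-1$ parallel tests. If a set is decided with $k$ parallel tests, there are NP sets $S_1\supseteq\dots\supseteq S_{k+1}$ such that its characteristic function is
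$$1_{S_1}-1_{S_2}+1_{S_3}-\cdots\pm1_{S_{k+1}}. \tag{1}$$
See [2, 13]. An algorithm that keeps to its bounds only on soft bases may be cut off when it exceeds them, so (1) applies to it too.

The second tool is proved by a standard minimax argument, of the sort used in [6, 11].

**Lemma 6.** Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. Let $\varepsilon>0$, and let finitely many NP sets of $g$-tuples of formulas be given. There are a distribution $D_1$ on satisfiable formulas and a distribution $D_0$ on unsatisfiable formulas with the following property. Draw the $g$ entries independently, each from $D_0$ or from $D_1$. Then switching any collection of entries from $D_1$ to $D_0$ raises the probability of each given set by at most $\varepsilon$.

**Proof.** Consider the formulas of at most $\ell$ bits. A *section* is a set of such formulas obtained from one of the given sets by fixing all entries but one to such formulas. It suffices to find $\ell,D_0,D_1$ with $D_0(Z)\le D_1(Z)+\varepsilon/g$ for every section $Z$, since the entries can be switched one at a time.

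Suppose this is impossible for every $\ell$. By the minimax theorem, there is then a random section that contains each unsatisfiable formula with probability at least $\varepsilon/g$ higher than it contains any satisfiable one. There are $2^{O(\ell)}$ formulas. By Hoeffding's inequality, some sample of $O(\ell)$ sections reproduces all these probabilities to within $\varepsilon/3g$.

A formula is therefore unsatisfiable iff it belongs to at least a certain number of the sampled sections. With the sample and that number as advice, this is an NP condition. Hence $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. ∎

### 4.3 One test is not enough

**Theorem 1.** Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, and let $C$ obey a postulate that is not of the first kind. Then $C$ does not agree, on soft bases, with a difference of two NP sets. In particular it is not in coNP and cannot be decided with one test.

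**Proof.** Let $Q^*$ be the pattern on $W^*$ given by Lemma 3, and $O$ its set of open comparisons. Let $E$ consist of $2|O|$ copies of each member of $O$, and write $(A_e,b_e)$ for the comparison of which $e$ is a copy. Choose an order $\prec_e$ respecting $Q^*$ that puts $b_e$ before all of $A_e$. Let $I_e$ be its initial segment ending with $b_e$.

Take variables $x\in W^*$ and $t\in E$, and guards $(\varphi_e)_{e\in E}$. Put
$$\Theta=\bigvee_{e\in E}(t=e\wedge\varphi_e\wedge x\in I_e),\qquad \gamma=\Theta\wedge(x=b_t).$$
The base $K$ consists of $\gamma<\neg\Theta$ and the assertions $(x\in A)<(x=b)$ for $(A,b)\in Q^*$.

If some $\varphi_e$ is satisfiable, then $K$ is soft. To see this, take a chain of states in which $t=e$ and $\varphi_e$ hold and $x$ runs through $W^*$ in the order $\prec_e$. Put an arbitrary world on top. The states up to $x=b_e$ satisfy $\Theta$, and the last of them satisfies $\gamma$. So this is a model of $K$.

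For $r\in E$, let $\mathcal A_r$ be the assertion
$$(x\in A_r)<(\Theta\wedge x=b_r\wedge t\ne r).$$
We use three facts.

(a) *If all guards are satisfiable, there is an $o\in O$ such that $\mathcal A_r\in C(K)$ for all copies $r$ of $o$.* The relation $C(K)$ satisfies $Q^*$ on the partition given by $x$, and by Lemma 3 it does not display it. So it satisfies an open comparison $o$.

(b) *If the satisfiable guards are exactly those of the copies of $o=(A,b)$, then $\mathcal A_r\in C(K)$ for at most one such copy.* Here $\gamma$ is satisfiable and equivalent to $\Theta\wedge x=b$. Two such assertions would give $(x\in A)<\gamma$. But $x\in A$ implies $\neg\Theta$, so also $\gamma<(x\in A)$. Then $\gamma$ would be inconsistent.

(c) *If $\varphi_r$ is the only satisfiable guard, then $\mathcal A_r\in C(K)$.* The right side of $\mathcal A_r$ is then unsatisfiable.

Suppose $C$ agrees with $S_1\setminus S_2$, where $S_1\supseteq S_2$ are in NP. For each $r$, the tuples of guards for which $(K,\mathcal A_r)$ lies in $S_1$ form an NP set, and likewise for $S_2$. Apply Lemma 6 to these sets with $\varepsilon<1/(4|O|)$. Consider three experiments.

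0. Draw all guards from $D_1$. Fix an $o$ for which the conclusion of (a) holds with probability at least $1/|O|$.
1. Switch to $D_0$ all guards except those of the copies of $o$. By (b), fix a copy $r$ with $\Pr[\mathcal A_r\in C(K)]\le1/(2|O|)$.
2. Switch to $D_0$ all remaining guards except $\varphi_r$.

Let $u_i$ and $v_i$ be the probabilities that $(K,\mathcal A_r)$ lies in $S_1$ and $S_2$ in experiment $i$. By (c) we have $u_2=1$, so $u_1\ge1-\varepsilon$. Also $v_1\le v_0+\varepsilon$. Therefore
$$\frac1{|O|}\le u_0-v_0\le u_1-v_1+2\varepsilon\le\frac1{2|O|}+2\varepsilon,$$
a contradiction. ∎

### 4.4 Bases with many rows

Fix a postulate of the third kind, an answer $C$ obeying it, and $0<\eta<1$. Take $a$ and $Q$ from Lemma 4. Take $V,H,E$ from Lemma 5, with $\eta|E|\ge a$. Let $I_e$ be the initial segment of $\prec_e$ ending with $b_e$. It is disjoint from $A_e$.

Let $\Phi=(\varphi_{i,e})$ be an array of guards, with rows $i=1,\dots,m$ and columns $e\in E$. It is *live* if every row contains a satisfiable guard. Take variables $x_i\in V$, $t_i\in E$ and $y\in\{0,\dots,a+1\}$. Let $\mu$ be the formula $y=a+1$, and put
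$$\Theta=\bigwedge_{i=1}^m\ \bigvee_{e\in E}(t_i=e\wedge\varphi_{i,e}\wedge x_i\in I_e),$$
$$\theta_{i,v}=\mu\wedge\Theta\wedge\bigwedge_{j<i}(x_j=b_{t_j})\wedge(x_i=v).$$
The base $K(\Phi)$ consists of:

- (K1) $\mathbf{true}\mid\!\sim\Theta\wedge y=0$;
- (K2) $(y=j)<\mu$, for $1\le j\le a$;
- (K3) $\theta_{i,A}<\theta_{i,v}$, for $1\le i\le m$ and $(A,v)\in H$.

It has at most $cm$ assertions, where $c=1+a+|H|$.

**Lemma 7.** If $\Phi$ is live, $K(\Phi)$ is soft.

**Proof.** Let $w$ be any world. Let $w'=w$ if $w$ satisfies $\Theta$, and otherwise let $w'$ be any world satisfying $\Theta$. Let $e_i$ be the value of $t_i$ in $w'$. Form a chain in three parts, from the bottom up.

1. The variants of $w'$ with $y=0,1,\dots,a$.
2. One variant of $w'$ with $y=a+1$ for each value of $(x_1,\dots,x_m)$ in $I_{e_1}\times\dots\times I_{e_m}$, ordered lexicographically by the orders $\prec_{e_i}$.
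3. The world $w$.

The first part ensures (K1) and (K2). For (K3), let $(A,v)\in H$, and consider a state satisfying $\theta_{i,v}$. It has $t_j=e_j$ and $x_j\in I_{e_j}$ for all $j$. Some $v'\in A$ precedes $v$ in $\prec_{e_i}$, and so lies in $I_{e_i}$. Changing $x_i$ to $v'$ gives an earlier state, in the second part, that satisfies $\theta_{i,A}$. So $w$ occurs in a model of $K(\Phi)$. ∎

We now define the questions put to the answer. For $r=(r_1,\dots,r_m)\in E^m$ and $i\le m$, put
$$\rho_i=\mu\wedge\Theta\wedge\bigwedge_{j<i}(x_j=b_{r_j})\wedge(x_i\in A_{r_i}).$$
Define $\rho_{m+1}$ in the same way, without the last conjunct. These formulas are pairwise incompatible. Let $\alpha_r$ be the disjunction of all of them, and $\beta_r$ the disjunction of those with odd index. Let $\delta_r$ say that $t_j\ne r_j$ for some $j$, and that the least such $j$ is odd.

The *verdict* of $C$ on $(\Phi,r)$ is defined as follows, all assertions being evaluated in $C(K(\Phi))$.

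- If $a=1$, it is yes iff $\alpha_r\mid\!\sim\beta_r$.
- If $a>1$, it is yes if $\mathbf{true}\mid\!\sim\delta_r$, and no if $\mathbf{true}\mid\!\sim\neg\delta_r$. If neither holds, it is yes iff $\alpha_r\mid\!\sim\beta_r$.

Say that $r$ *fits $\Phi$ at $i$* if all the guards $\varphi_{j,r_j}$ are satisfiable and, in each row $j<i$, no other guard is satisfiable.

**Lemma 8.** For every live $\Phi$ and every row $i$, there is a set $G_i(\Phi)\subseteq E$ of size at least $(1-\eta)|E|$ with the following property. If $r$ fits $\Phi$ at $i$ and $r_i\in G_i(\Phi)$, then the verdict on $(\Phi,r)$ is yes iff $i$ is odd. The set $G_i(\Phi)$ depends only on the relation $C(K(\Phi))$ and on the guards up to logical equivalence.

**Proof.** Work in a model of $C(K(\Phi))$. Call $e$ *caught* if $\theta_{i,A_e}<\theta_{i,b_e}$ holds.

*First step: if $r$ fits at $i$ and $r_i$ is caught, then $\alpha_r\mid\!\sim\beta_r$ holds iff $i$ is odd.*

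For $j<i$, the formula $\Theta$ implies $t_j=r_j$ and $x_j\in I_{r_j}$. So $\rho_j$ is unsatisfiable for $j<i$. Also $\rho_i$ is equivalent to $\theta_{i,A_{r_i}}$, and every $\rho_j$ with $j>i$ implies $\theta_{i,b_{r_i}}$. Hence $\rho_i<\bigvee_{j>i}\rho_j$, which gives $\alpha_r\mid\!\sim\rho_i$.

It follows that $\alpha_r\mid\!\sim\beta_r$ if $i$ is odd, and $\alpha_r\mid\!\sim\neg\beta_r$ if $i$ is even. These cannot both hold, since $\rho_{m+1}$ is satisfiable and so $\alpha_r$ is consistent.

*Second step: the choice of $G_i(\Phi)$.*

Suppose formulas $\zeta_1,\dots,\zeta_a$ as in Lemma 4 exist. Then that lemma, (K3) and Lemma 5 show that at least $(1-\eta)|E|$ indices are caught. If $a=1$, the formula $\zeta_1=\neg\mu$ qualifies, by (K1) and (K2). We then let $G_i(\Phi)$ be the set of caught indices.

Now let $a>1$, and let $N$ be the set of values that $t_i$ takes at minimal states. If $r$ fits at $i$, then by (K1) every minimal state has $t_j=r_j$ for all $j<i$. So
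$$\text{a minimal state with }t_i\ne r_i\text{ satisfies }\delta_r\text{ iff }i\text{ is odd}. \tag{2}$$

If $|N|\le a$, put $G_i(\Phi)=E\setminus N$. For $r_i$ in this set, (2) applies to all minimal states. The two questions about $\delta_r$ then give the required verdict.

If $|N|>a$, choose distinct $e_1,\dots,e_a\in N$, and put
$$\zeta_j=(y=0\wedge t_i=e_j)\vee(y=j).$$
These formulas qualify, by (K1) and (K2). Let $G_i(\Phi)$ be the set of caught indices. Some minimal state has $t_i\ne r_i$, so by (2) the questions about $\delta_r$ cannot give the wrong verdict. If they give none, the first step applies. ∎

### 4.5 The logarithmic bound

**Theorem 2.** Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. For every postulate of the third kind there is a constant $d$ such that the following holds for every answer $C$ obeying it and every $n\ge1$. An algorithm deciding $C$ on bases of at most $n$ assertions needs, in the worst case, at least $\log_2(n/d)$ tests. If its tests are parallel, it needs at least $n/d-1$.

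**Proof.** Use Section 4.4 with $\eta=1/4$, and put $d=12c$. It suffices to treat an algorithm making $k$ parallel tests. Let $m=\lfloor n/c\rfloor$. We may assume $m\ge1$.

For each $r\in E^m$, the verdict on live arrays is computed with at most $3k$ parallel tests. So it has the form (1), with NP sets of arrays $S^r_1,\dots,S^r_{3k+1}$. Apply Lemma 6 to all these sets, with $\varepsilon=1/(2m)$.

We choose $r_1,\dots,r_m$ in turn. Suppose $r_1,\dots,r_{i-1}$ have been chosen. Let $\Phi^i$ be the random array in which the guards $\varphi_{j,e}$ with $j<i$ and $e\ne r_j$ are drawn from $D_0$, and all others from $D_1$. By averaging, some $r_i$ belongs to $G_i(\Phi^i)$ with probability at least $3/4$. Choose it.

The resulting $r$ fits $\Phi^i$ at $i$, for every $i$. Let $p_i$ be the probability that the verdict on $(\Phi^i,r)$ is yes. By Lemma 8, $p_i\ge3/4$ for odd $i$ and $p_i\le1/4$ for even $i$. Hence
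$$\sum_{i<m}|p_{i+1}-p_i|\ge(m-1)/2 .$$

On the other hand, $\Phi^{i+1}$ arises from $\Phi^i$ by switching entries from $D_1$ to $D_0$. For fixed $j$, the sequence $\Pr[\Phi^i\in S^r_j]$ therefore rises by at most $\varepsilon$ at each step. Its rises total at most $1/2$, so its falls total at most $3/2$. By (1), the sum above is at most $2(3k+1)$.

Thus $m\le12k+5$, and $n<c(m+1)\le d(k+1)$. ∎

### 4.6 The classification

**Theorem 3.** Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, and let $\Pi$ be a postulate that holds in all rational relations.

1. If $\Pi$ is of the first kind, some answer obeying it is decided with one test, and none with no test.
2. If $\Pi$ is of the second kind, some answer obeying it is decided with two tests, and none with one.
3. If $\Pi$ is of the third kind, every answer obeying it needs $\log_2n-O(1)$ tests on bases of at most $n$ assertions. Rational closure obeys it and is decided with $\log_2n+O(1)$ tests.

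**Proof.** The upper bounds are Lemma 1. The lower bounds in items 2 and 3 are Theorems 1 and 2. For item 1, note that $\alpha\mid\!\sim\mathbf{false}$ is in $C(\emptyset)$ iff $\alpha$ is unsatisfiable. ∎

Each of the three answers of Lemma 1 obeys all such postulates of its own or a lower kind. So a set of them, finite or infinite, has the price of its most expensive member. Some assumption is needed in the theorem, since if $\mathrm{NP}=\mathrm{coNP}$ then rational closure is in coNP.

## 5 Results without complexity assumptions

### 5.1 Introduction

Theorem 2 allows an answer to depend on how each formula is written. If this is forbidden, rational closure can be reduced to the answer. We prove this first, and then turn to first-order languages.

### 5.2 Reducing rational closure to other answers

An answer is *extensional* if $C(K)$ is unchanged when the assertions of $K$ are replaced, one for one, by assertions with logically equivalent antecedents and consequents. This is much weaker than asking that $C(K)$ depend only on $K^p$. Conditions of this sort are compared in [10].

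**Theorem 4.** Let $C$ be an extensional answer obeying a postulate of the third kind. Every problem in $\Theta_2^p$, and in particular rational closure, can be solved in randomized polynomial time, with any fixed positive error bound, by putting three questions to $C$ and using no other oracle.

If the postulate fails in a model with a least state, one question suffices and its reply is returned unchanged. Thus every extensional answer obeying Negation Rationality is $\Theta_2^p$-hard under randomized many-one reductions.

**Proof.** We use two known results.

- The following problem is $\Theta_2^p$-hard [19]. Given formulas $\psi_1,\dots,\psi_m$, the last of which is satisfiable, decide whether the first satisfiable one has odd index.
- From a formula $\psi$ in $h\ge1$ variables one can sample, in polynomial time, a formula $\psi'$ in the same variables that implies $\psi$. If $\psi$ is satisfiable, then $\psi'$ has exactly one solution with probability at least $1/(8h)$ [18].

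Let all the $\psi_i$ be written in a vector $u$ of $h$ variables. A *trial* for $\psi$ is the formula $\psi'(u\oplus s)$, where $\psi'$ is sampled as above and $s\in\{0,1\}^h$ is uniform. Let $M=\lceil 8h/\eta^2\rceil$. A *plain guard* for $\psi$ is
$$\bigvee_{k=1}^M(z=k\wedge\chi_k),$$
where the $\chi_k$ are independent trials. A *planted guard* is obtained from a plain one by replacing a uniformly chosen $\chi_k$ by the formula $u=s$, for a fresh uniform $s$.

A planted guard is always satisfiable. If $\psi$ is unsatisfiable, so is every plain guard.

Suppose $\psi$ is satisfiable, and let $p\ge1/(8h)$ be the probability that a trial has exactly one solution. Given that event, the solution is uniform. Identify each guard with its set of solutions, and let $Z$ count the $k$ for which $\chi_k$ has exactly one solution. The planted distribution has density $Z/(Mp)$ with respect to the plain one, under which $Z$ is binomial. So the statistical distance between the two is
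$$\tfrac12\,\mathbb E\,\bigl|Z/(Mp)-1\bigr|\le\tfrac12(Mp)^{-1/2}\le\eta. \tag{3}$$

The reduction chooses $r\in E^m$ uniformly. Independently for each $i$ and $e$, it lets $\varphi_{i,e}$ be a planted guard for $\psi_i$ if $e=r_i$, and a plain one otherwise. It returns the verdict on $(\Phi,r)$.

Let $i$ be the first index for which $\psi_i$ is satisfiable. Then $\Phi$ is live and $r$ fits it at $i$. By Lemma 8 it suffices to bound from below the probability of the event "$\Phi$ is live and $r_i\in G_i(\Phi)$". By extensionality, this event depends only on $r_i$ and on the solution sets of the guards.

Modify the experiment by making $\varphi_{i,r_i}$ plain as well. By (3), this changes the probability of any such event by at most $\eta$. In the modified experiment $\Phi$ is independent of $r_i$, and is live with probability at least $1-\eta$. So the event has probability at least $(1-\eta)^2$ there, and at least $1-3\eta$ in the reduction.

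The number $\eta$ was arbitrary. The second paragraph of the theorem is the case $a=1$, together with Example 1. ∎

### 5.3 First-order sentences

Now let formulas be first-order sentences, with infinitely many predicate symbols of every arity, including zero. Structures play the role of worlds. The representation theorem of [14] applies, since the logic is compact. A substitution of sentences for variables pulls any preferential relation back to a propositional one. So postulates of the first two kinds hold in the corresponding first-order relations too.

As guards we use sentences without equality, in pairwise disjoint vocabularies. The satisfiable ones are then jointly satisfiable. Lemmas 2–5, 7 and 8, and facts (a) and (b) of Section 4.3, hold with the same proofs. As before, an answer is said to lie in a class if it agrees on soft bases with a set in that class.

**Theorem 5.** Over first-order sentences:

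1. A postulate is obeyed by some recursively enumerable answer iff it is of the first kind.
2. A postulate is obeyed by some answer that is a Boolean combination of recursively enumerable sets iff it is of the first or second kind.

**Proof.** For the *if* parts, $K^p$ is enumerated by the rules of **P**, and $K^w$ is by its definition a Boolean combination of r.e. sets.

For the converses, recall that from any program and index one can compute a sentence without equality that is unsatisfiable iff the program eventually outputs that index. By the recursion theorem, we may therefore describe a program that knows the guards in advance and can *cancel* any of them. A guard is unsatisfiable iff it is eventually cancelled.

Suppose an r.e. answer $C$ obeys a postulate not of the first kind. Use the base of Section 4.3. The program waits until, for some $o$, the assertions $\mathcal A_r$ for all copies $r$ of $o$ have been enumerated into $C(K)$. It then cancels all guards except those of the copies of $o$. Waiting forever would contradict (a), and cancelling contradicts (b).

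Suppose next that $C$ is a Boolean combination of r.e. sets and obeys a postulate of the third kind. Each verdict is a Boolean function of $k$ membership questions about r.e. sets, where $k$ does not depend on $m$. Enumerating these sets gives an approximation to the verdict that changes at most $k$ times and is eventually correct.

Take $m=k+2$. At stage $i=1,\dots,m$ the program has already chosen $r_1,\dots,r_{i-1}$. It continues the enumeration until it finds an $e$ with the following property: for every $r$ beginning with $r_1,\dots,r_{i-1},e$, the current approximation to the verdict is yes iff $i$ is odd. It then sets $r_i=e$ and cancels the other guards of row $i$.

If stage $i$ never ended, every $r$ beginning with $r_1,\dots,r_{i-1}$ would fit $\Phi$ at $i$. By Lemma 8, any $e\in G_i(\Phi)$ would eventually have the property. So all stages end, and the approximation for the final $r$ changes at least $k+1$ times. This is a contradiction. ∎

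### 5.4 Comparison with earlier work

The hardness results of [5, 7] concern particular definitions of entailment. The closest precedent we know for a bound drawn from postulates is Nebel's observation that belief revision satisfying the basic postulates is both NP-hard and coNP-hard [17]. There the prior theory is part of the input and fixes the normal worlds. Here the answer may choose them, and the bounds are matched by upper bounds for every postulate valid for rational relations.

The counting of changes in Section 4 descends from Kadin's theorem on the Boolean hierarchy [12]. The idea that selecting among satisfiable formulas is costly, whichever selection is made, appears in [9]. What we add is Section 3 and the bases built from it, which force such selections on an arbitrary answer, row after row.

Two limits of the results should be noted. First, they concern unrestricted formulas. On Horn assertions rational closure takes polynomial time [16, Section 5.8]. Second, a soft base may contain assertions with unsatisfiable antecedents, and $K(\Phi)$ in general does. For Disjunctive Rationality and Rational Monotonicity this can be avoided. Use Example 2 in place of Lemma 5, with $a=1$. All antecedents of $K(\Phi)$ are then satisfiable whenever $\Phi$ is live. So for these two principles, Theorems 2 and 4 also hold for answers defined only on soft bases with satisfiable antecedents.

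## 6 Conclusion

Unless the polynomial hierarchy collapses, preferential logic is the strongest system of postulates that an answer in coNP can obey. Adding Weak Rational Monotonicity gives the strongest system that can be had with a bounded number of tests. Any further postulate costs as many tests as rational closure, up to an additive constant.

By this measure the cost of rational closure belongs to the first thesis of Lehmann and Magidor, and their construction is optimal. Weakening the thesis to Disjunctive or Negation Rationality saves at most a constant number of tests. We do not know whether randomness or extensionality can be removed from Theorem 4.

## References

[1] M. A. Aizerman and A. V. Malishevski. General theory of best variants choice: some aspects. *IEEE Transactions on Automatic Control* 26, 1981.

[2] R. Beigel. Bounded queries to SAT and the Boolean hierarchy. *Theoretical Computer Science* 84, 1991.

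[3] H. Bezzazi, D. Makinson and R. Pino Pérez. Beyond rational monotony: some strong non-Horn rules for nonmonotonic inference relations. *Journal of Logic and Computation* 7, 1997.

[4] R. Booth and I. Varzinczak. Conditional inference under disjunctive rationality. *Proceedings of AAAI*, 2021.

[5] C. Cayrol, M.-C. Lagasquie-Schiex and T. Schiex. Nonmonotonic reasoning: from complexity to algorithms. *Annals of Mathematics and Artificial Intelligence* 22, 1998.

[6] A. Drucker. New limits to classical and quantum instance compression. *SIAM Journal on Computing* 44, 2015.

[7] T. Eiter and T. Lukasiewicz. Default reasoning from conditional knowledge bases: complexity and tractable cases. *Artificial Intelligence* 124, 2000.

[8] P. Gärdenfors and D. Makinson. Nonmonotonic inference based on expectations. *Artificial Intelligence* 65, 1994.

[9] L. Hemaspaandra, A. Naik, M. Ogihara and A. Selman. Computing solutions uniquely collapses the polynomial hierarchy. *SIAM Journal on Computing* 25, 1996.

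[10] J. Heyninck, R. Booth, T. Meyer and L.-P. Spiegel. An analysis of the role of syntax in inductive inference. *Proceedings of KR*, 2025.

[11] R. Impagliazzo. Hard-core distributions for somewhat hard problems. *Proceedings of FOCS*, 1995.

[12] J. Kadin. The polynomial time hierarchy collapses if the Boolean hierarchy collapses. *SIAM Journal on Computing* 17, 1988.

[13] J. Köbler, U. Schöning and K. W. Wagner. The difference and truth-table hierarchies for NP. *RAIRO Informatique Théorique et Applications* 21, 1987.

[14] S. Kraus, D. Lehmann and M. Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence* 44, 1990.

[15] D. Lehmann. Another perspective on default reasoning. *Annals of Mathematics and Artificial Intelligence* 15, 1995.

[16] D. Lehmann and M. Magidor. What does a conditional knowledge base entail? *Artificial Intelligence* 55, 1992. arXiv:cs/0202022.

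[17] B. Nebel. How hard is it to revise a belief base? In *Handbook of Defeasible Reasoning and Uncertainty Management Systems*, volume 3, Kluwer, 1998.

[18] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47, 1986.

[19] K. W. Wagner. More complicated questions about maxima and minima, and some closures of NP. *Theoretical Computer Science* 51, 1987.

[20] C. K. Yap. Some consequences of non-uniform conditions on uniform classes. *Theoretical Computer Science* 26, 1983.
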